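# Generic Multiplicity and Quadratic Growth in Nonsmooth $H_\infty$ Synthesis

Claude

*Autonomous unpublished manuscript*

*Abstract*— Fast local methods for structured $H_\infty$ synthesis assume that the closed-loop norm is attained at finitely many frequencies, each with a simple largest singular value. We examine this hypothesis for static gains with fewer parameters than the plant has states, and for dynamic controllers when the plant order exceeds an explicit bound. For almost every such plant, the peaks are finite in number and every critical point has a unique multiplier. For static and for fixed-order controllers, the peaks are simple on a dense set of local minimizers, which includes all isolated ones. For affine static and fixed-order structures we also prove quadratic growth there, so that first-order descent converges locally at a linear rate.

For decentralized PID control the hypothesis is false. On an open set of plants, every globally optimal controller has a double singular value at a peak.

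*Index Terms*— $H_\infty$ synthesis, static output feedback, fixed-order synthesis, PID control, nonsmooth optimization, eigenvalue multiplicity, genericity, quadratic growth.

## I. INTRODUCTION

This paper studies the local solutions of $H_\infty$ synthesis problems with structural constraints on the controller. Apkarian and Noll [1] compute such solutions by minimizing the closed-loop norm directly. This norm can be nonsmooth because several frequencies attain it, or because singular values coalesce at one frequency.

Finiteness of the set of peak frequencies is hypothesis (H) of [1]. The authors also report that in their tests the leading singular value was often simple at all peaks, which turns their semidefinite tangent program into a quadratic program [1, Sec. VI-G]. Later convergence rate analyses assume simplicity, along with further nondegeneracy conditions [2], [3].

The observation is surprising, because minimizing a largest eigenvalue normally forces coalescence, and this coalescence survives perturbations of the data [4], [5]. We show that the outcome in $H_\infty$ synthesis depends on the controller structure. For generic plants of sufficiently high order, coalescence does not occur at isolated minimizers over static gains or over controllers of fixed order. With three decentralized PID loops it occurs on an open set of plants.

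Generic nondegeneracy is known in semidefinite programming [6], in smooth semi-infinite programming [7], and in semialgebraic optimization [8]. The closest of these results is that of Drusvyatskiy, Ioffe and Lewis [8], and we use the same semialgebraic tools. They add generic linear terms to the objective, which a change of plant cannot in general reproduce, and their results do not determine multiplicities. Boyd and Balakrishnan [9] prove regularity in the frequency variable for a fixed system. Recent work on full-order synthesis [10], [11] concerns the global optimality of critical points.

Our main device is to replace the list of peak frequencies by one orthogonal matrix, as in Rantzer's proof of the KYP lemma [12]. Coalescence then becomes a multiple eigenvalue of that matrix, which we split by deforming the plant. The last step, from quadratic growth to a linear rate, follows a known pattern [13].

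Section II states the results. Section III puts multipliers in state-space form, and section IV treats generic plants. Multiplicity is settled in section V. Section VI deals with quadratic growth and algorithms, and section VII contains two counterexamples.

## NOTATION

$X^H$ is the conjugate transpose of $X$, $X^+$ its pseudoinverse, $\|X\|$ its Frobenius norm and $\bar\sigma(X)$ its largest singular value. Semicolons stack blocks vertically. A property is *generic* if it holds outside a closed semialgebraic set of measure zero.

We use the following facts from [14].

- Semialgebraic set-valued maps have semialgebraic selections.
- A semialgebraic set has a finite stratification into analytic manifolds on which given semialgebraic maps are analytic and of constant rank.
- Over each cell of a finite partition of its target, a continuous semialgebraic map is topologically a product, compatibly with given strata (Hardt's theorem).
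- A smooth semialgebraic function on a manifold has finitely many critical values.

## II. $H_\infty$ SYNTHESIS

We identify plant and controller with their real system matrices:

$$
\begin{bmatrix}\dot x\\ z\\ y\end{bmatrix}=P\begin{bmatrix}x\\ w\\ u\end{bmatrix},\quad
P=\begin{bmatrix}A&B_1&B_2\\ C_1&D_{11}&D_{12}\\ C_2&D_{21}&0\end{bmatrix},\quad
K=\begin{bmatrix}A_K&B_K\\ C_K&D_K\end{bmatrix}.
$$

The dimensions of $x,w,u,z,y$ are $n,m_1,m_2,p_1,p_2$. The controller $u=K(s)y$ has order $k$. The vector space of all such plants is $\mathcal P$.

A *structure* $\mathcal K$ is a semialgebraic analytic manifold of matrices $K$. Its number of parameters $d$ is the dimension of the corresponding set of transfer functions.

**Example 1. Static structures.** Here $k=0$ and $\mathcal K$ is arbitrary. Sparse and decentralized gains are included. □

**Example 2. Fixed order.** Here $\mathcal K$ consists of all minimal realizations of order $k$, and $d=k(m_2+p_2)+m_2p_2$. A non-minimal local minimizer is covered at the order of its minimal part, which is again a local minimizer by the Kalman decomposition. □

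**Example 3. Affine structures.** Here $A_K,B_K$ are fixed and $[C_K\ D_K]$ ranges over an affine space. This includes centralized and decentralized PID controllers with a fixed filter constant. □

We parametrize frequencies by $s=j\tan(\theta/2)$, $\theta\in\mathbb R/2\pi\mathbb Z$, and put $\zeta=e^{j\theta}$. For a stabilizing $K$, let $T(\theta)$ be the closed-loop response from $w$ to $z$, and set

$$
\gamma=\|T\|_\infty,\qquad f(P,K)=\tfrac12\gamma^2,\qquad \Pi(\theta)=\gamma^2I-T(\theta)^HT(\theta).
$$

The synthesis problem is to minimize $f$ over the stabilizing $K\in\mathcal K$.

The *peaks* are the zeros of $\det\Pi$. A peak is *simple* if $\dim\ker\Pi(\theta)=1$. If $\det\Pi\equiv0$, we call $K$ *flat*. Otherwise there are finitely many peaks, which is hypothesis (H).

By [1, Sec. IV], a non-flat $K$ is Clarke critical if and only if it has a *multiplier*. This is a family of matrices $Y_\theta\succeq0$ with

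$$
\Pi(\theta)Y_\theta=0,\qquad Y_{-\theta}=\overline{Y_\theta},\qquad \sum_\theta\operatorname{Tr}Y_\theta=1, \tag{1}
$$

such that $\sum_\theta\operatorname{Tr}\big(Y_\theta T(\theta)^HT(\theta)\big)$ is stationary on $\mathcal K$ at $K$.

**Theorem 1:** Suppose that $\mathcal K$ is static, or that

$$
n\ge4(d+1)\max(m_1+m_2,\ p_1+p_2). \tag{2}
$$

Then the following hold for generic $P\in\mathcal P$.

1) If $n>d$, no stabilizing $K\in\mathcal K$ is flat.

2) Every non-flat critical point has a unique multiplier. If $\mathcal K$ is static or fixed-order, every $Y_\theta$ has rank at most one.

Moreover, the set $\mathcal M$ of non-flat local minimizers has a relatively open dense subset whose points $K_0$, called *typical*, have the following properties.

3) At every peak, $\operatorname{range}Y_\theta=\ker\Pi(\theta)$, and $\det\Pi$ vanishes to order exactly $2\dim\ker\Pi(\theta)$. In particular, all peaks are simple if $\mathcal K$ is static or fixed-order.

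4) Suppose $\mathcal K$ is fixed-order, or is affine with no eigenvalue of $A_K$ at a peak of $K_0$. Then near $K_0$ the set $\mathcal M$ is an analytic manifold, and for some $c>0$,
$$
f(P,K)\ge f(P,K_0)+c\operatorname{dist}(K,\mathcal M)^2 .
$$

By density, 3) and 4) apply to every isolated point of $\mathcal M$. In the fixed-order case, isolation up to state similarity suffices. The condition $n>d$ in 1) is sharp (section VII-B).

**Theorem 2:** Fix $\tau>0$ and $n\ge7$, and let $w,u,z,y\in\mathbb R^3$. Let $\mathcal K$ consist of the diagonal controllers with entries $k_P+k_I/s+k_Ds/(1+\tau s)$. On a nonempty open subset of $\mathcal P$, the following hold.

1) Some strict local minimizer in $\mathcal K$ is globally optimal among diagonal controllers of all orders.

2) Every globally optimal diagonal controller has a peak of multiplicity two.

## III. MULTIPLIERS IN STATE-SPACE FORM

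### A. Pairs

A *pair* of size $R$ consists of a real orthogonal $R\times R$ matrix $Q$ and a matrix $W\in\mathbb R^{m_1\times R}$ with $\|W\|=1$. Define the real matrix $Z$ by $Ze=T(\theta)We$ whenever $Qe=e^{j\theta}e$. Let $E_\theta$ be the spectral projectors of $Q$, and put $Y_\theta=WE_\theta W^T$. Then

$$
\Phi(P,K,Q,W):=\tfrac12\|Z\|^2=\tfrac12\sum_\theta\operatorname{Tr}(Y_\theta T^HT)\le f(P,K).
$$

The pair is *maximal* if equality holds, and *reduced* if $W$ is injective on every eigenspace of $Q$. For orthogonal $O$, we call $(O^TQO,WO)$ *equivalent* to $(Q,W)$. Equivalent pairs give the same $Y_\theta$.

Factoring the $Y_\theta$ shows that every finite family (1) comes from a reduced maximal pair of size $\sum_\theta\operatorname{rank}Y_\theta$. Multipliers therefore correspond to reduced maximal pairs with $\partial_K\Phi=0$ on $\mathcal K$. We call these *certificates*. A certificate is a critical point of the analytic function $\Phi(P,\cdot)$.

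Let $e^{j\theta_i}$ be the distinct eigenvalues of $Q$, and let $\mathsf p_i$ be the orthogonal projector onto $\operatorname{range}Y_{\theta_i}$. Suppose $\Phi$ is stationary in $(Q,W)$ with value $\gamma^2/2$, not necessarily maximal, and form $\Pi$ with this $\gamma$. Then

$$
\Pi(\theta_i)\mathsf p_i=0,\qquad \mathsf p_i\Pi'(\theta_i)\mathsf p_i=0. \tag{3}
$$

The first identity is stationarity in $W$. For the second, let $\Omega$ be real skew and commute with $Q$. The derivative of $\Phi$ along $Qe^{t\Omega}$ is

$$
\tfrac j2\sum_i\operatorname{Tr}\big(\Omega E_{\theta_i}W^T\Pi'(\theta_i)WE_{\theta_i}\big). \tag{4}
$$

These derivatives determine the matrices $\mathsf p_i\Pi'(\theta_i)\mathsf p_i$, because $\Pi'(-\theta)=-\overline{\Pi'(\theta)}$.

Under (3), define the *deflated* function $\widetilde\Pi=\ell\,\Pi\,\ell$. Here

$$
\ell(\theta)=(\theta-\theta_i)^{-1}\mathsf p_i+I-\mathsf p_i
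$$

on a small closed arc around $\theta_i$, and $\ell=I$ on the remaining closed arcs. By Taylor's formula, $\widetilde\Pi$ is analytic on each arc, and it varies continuously with the data as long as (3) holds. Near $\theta_i$,

$$
\det\Pi=(\theta-\theta_i)^{2\operatorname{rank}\mathsf p_i}\det\widetilde\Pi .
$$

A reduced pair satisfying (3) thus accounts for $2R$ zeros of $\det\Pi$, counted with multiplicity. We have $\widetilde\Pi\succ0$ everywhere if and only if $\|T\|_\infty=\gamma$ and there are no further zeros. For a certificate, this is assertion 3) of Theorem 1.

### B. Worst-case signals

Put $E=(Q+I)/2$ and $F=(Q-I)/2$. Diagonalizing $Q$ and using closed-loop stability shows that the equations

$$
\begin{aligned}
PX&=[VF;Z;N], & X&=[VE;W;U],\\
P^T\Lambda&=[\tilde VF^T;\tilde W;\tilde U], & \Lambda&=[\tilde VE^T;Z;\tilde N],
\end{aligned}\tag{5}
$$

$$
\begin{aligned}
KX_K&=[V_KF;U], & X_K&=[V_KE;N],\\
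K^T\Lambda_K&=[\tilde V_KF^T;\tilde N], & \Lambda_K&=[\tilde V_KE^T;\tilde U]
\end{aligned}\tag{6}
$$

have a unique solution, which is analytic in $(P,K,Q,W)$. The first lines describe the steady state of the loop, with control $U$ and measurement $N$. The second lines are their adjoints. Differentiating the first lines and pairing them with the second gives

$$
d\Phi=\langle\Lambda X^T,dP\rangle+\langle\Lambda_KX_K^T,dK\rangle+\langle\tilde W,dW\rangle-\tfrac12\operatorname{Tr}(L\,dQ),
$$

where $L=\tilde V^TV+\tilde V_K^TV_K$. Stationarity in $(Q,W)$ with value $\gamma^2/2$ therefore means

$$
\tilde W=\gamma^2W,\qquad LQ\ \text{is symmetric}. \tag{7}
$$

Let $X_1,\Lambda_1$ be the first two block rows of $X,\Lambda$. Since $D_{22}=0$ is fixed, the plant gradient $\Gamma=\partial_P\Phi$ consists of the entries of $\Lambda_1X^T$ and $\Lambda X_1^T$.

Let $\Xi(\theta)$ and $G(\theta)$ be the closed-loop responses from $w$ to $x-\dot x$ and to $(x;w)$. Let $\tilde G(\theta)$ be the response $G$ of the transposed loop, evaluated at $-\theta$. For $Qe=e^{j\theta}e$,

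$$
Ve=\Xi We,\qquad X_1e=GWe,\qquad \Lambda_1e=\tilde GTWe. \tag{8}
$$

A perturbation $\Delta$ of $[A\ B_1;C_1\ D_{11}]$ changes $T$ by $\tilde G^H\Delta G$ to first order.

## IV. GENERIC PLANTS

### A. Independence of residues

Put $B=[B_1\ B_2]$. Under (2) we assume from now on that $A$ has no imaginary eigenvalue, and that $[B\ AB\ \cdots\ A^{4d+3}B]$ and its analogue for the transposed plant have full column rank. These conditions are generic.

We consider finite families $w$ of vector-valued principal parts in $\theta$, of order at most two, at distinct real points. Let $\mathcal W$ be the set of families for which $w^H\Pi w$ is bounded near each of these points. Since $\Pi\succeq0$, this is a linear space.

**Lemma 1:** Let $K$ be stabilizing. Assume either that

(i) (2) holds and the pole orders of $w$ sum to at most $4(d+1)$, or that

(ii) $K$ is static and non-flat, and $w\in\mathcal W$.

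If $\sum\operatorname{Res}\Xi w=0$ or $\sum\operatorname{Res}Gw=0$, then $w=0$.

*Proof:* (i) The state is $x=(sI-A)^{-1}Bv$ with $v=(w;u)$, and $x-\dot x=(1-s)x$. The sum of the residues of either expression has the form

$$
\sum_{i,l}(s_iI-A)^{-l}Bc_{il}+Bc+ABc',
$$

where the last two terms come from a pole at $\theta=\pi$. Clearing denominators gives a combination of the $A^lB$ with $l$ less than the total pole order. If it vanishes, all coefficients vanish.

The coefficients depend triangularly on the principal parts of $v$. For $\Xi$, they determine these principal parts completely. For $G$, they leave only a simple pole at $\pi$, and the $w$-component of $\sum\operatorname{Res}Gw$ removes it from $w$.

(ii) For static $K$, $\Xi$ is a constant matrix times $G$, so it suffices to treat $\Xi$. The Cayley transform gives $\Xi=(\zeta I-A_d)^{-1}B_d$ and $T=C_d\Xi+D_d$, with $A_d$ Schur stable.

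Let $\hat w(\zeta)$ be the strictly proper rational vector with the principal parts of $w/(j\zeta)$. Let $g$ be the sum of the principal parts of $\Xi\hat w$ on the unit circle. The function $(\zeta I-A_d)g-B_d\hat w$ has no poles, and its value at infinity is $\sum\operatorname{Res}\Xi w=0$. Hence $\Xi\hat w=g$. So $T\hat w$ is strictly proper with all its poles on the circle.

The function $\hat w^H\Pi\hat w=\gamma^2\|\hat w\|^2-\|T\hat w\|^2$ therefore extends from the circle to a rational function that has no poles off the circle and vanishes at infinity. It is bounded on the circle, so it is zero. Thus $\Pi\hat w\equiv0$, and $\hat w=0$ because $K$ is not flat. ∎

### B. The number of peaks

**Lemma 2:** Under (2), for generic $P$, every stabilizing $K\in\mathcal K$ has at most $d+1$ peaks in $[0,\pi]$. If $\mathcal K$ is static and $n>d$, then for generic $P$ no stabilizing $K\in\mathcal K$ is flat.

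*Proof:* Suppose the first assertion fails. On some open set of plants we can then select an analytic $K(P)$ with at least $d+2$ peaks in $[0,\pi]$. We may assume that $\gamma(P)$ is analytic and that the map from $P$ to the transfer function of $K(P)$ has constant rank. Its level set through a point $P_0$ is a manifold of codimension at most $d$.

At $P_0$ choose $d+2$ peaks $\theta_i$ and unit leading singular vectors $z_i,w_i$, real if $\theta_i\in\{0,\pi\}$. With the controller fixed at $K(P_0)$, consider the functions $P\mapsto\operatorname{Re}z_i^HT(\theta_i)w_i$. On the level set they are at most $\gamma(P)$, with equality at $P_0$. Their $d+2$ differentials therefore agree on a subspace of codimension at most $d$, and so are linearly dependent. But their gradients in $[C_1\ D_{11}]$ are $\operatorname{Re}z_i(G(\theta_i)w_i)^H$. These are independent by Lemma 1(i), applied to at most $2d+4$ simple poles.

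For the second assertion, let $T$ be flat, of McMillan degree $\nu$, with $\gamma=1$. Spectral factorization [15] gives $T_1$, with at most $m_1-1$ rows, such that $[T;T_1]$ is inner of degree $\nu$. This inner function has an isometric realization in the variable $\zeta$. So $T$ has a minimal realization whose system matrix is a contraction with singular value $1$ of multiplicity at least $\nu+1$.

Such matrices have codimension $(\nu+1)(\nu+2)/2$, and orthogonal similarity acts freely on minimal realizations. Allowing for the scale $\gamma$, the flat transfer functions of degree $\nu$ form a set of dimension at most

$$
(\nu+p_1)(\nu+m_1)-\tfrac{(\nu+1)(\nu+2)}2-\tfrac{\nu(\nu-1)}2+1=\nu(m_1+p_1)+m_1p_1-\nu .
$$

They therefore have codimension at least $\nu$ among transfer functions of degree $\nu$.

Now consider realizations of order $n$ with $a$ unreachable states and $b$ reachable but unobservable states. Parametrizing them by the two invariant subspaces and the block triangular data shows that they have codimension at least $am_1+bp_1\ge a+b$. The minimal block, of order $\nu=n-a-b$, is free in this parametrization. Flat realizations thus have codimension at least $n$.

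For fixed static $K$, the closed-loop realization depends submersively on $P$. Hence the flat couples $(P,K)$ form a set of dimension at most $\dim\mathcal P+d-n<\dim\mathcal P$. ∎

This proves assertion 1) of Theorem 1. It also shows that, for generic $P$ and non-flat $K$, the maps

$$
w\mapsto\sum\operatorname{Res}\Xi w,\qquad w\mapsto\sum\operatorname{Res}Gw,\qquad w\mapsto\sum\operatorname{Res}\tilde GTw \tag{9}
$$

are injective on $\mathcal W$.

For the first two this is Lemma 1. For the third, note that $(Tw)^H(\gamma^2I-TT^H)Tw\le\gamma^2w^H\Pi w$. If the sum of residues vanishes, Lemma 1 for the transposed loop shows that $Tw$ has no poles. Then $\gamma^2w=T^HTw+\Pi w$ is bounded, so $w=0$.

By (8), the matrices $V$, $X_1$ and $\Lambda_1$ of a reduced maximal pair have full column rank. In particular, $R\le n$.

### C. Uniqueness of the multiplier

**Lemma 3:** Near a generic plant there are finitely many analytic functions $v_1<v_2<\cdots$ of $P$ with the following property. Every critical point of $\Phi(P,\cdot)$ with $R\le n$ has value $v_l(P)$ for some $l$, and its plant gradient is $\Gamma=\nabla v_l(P)$.

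*Proof:* For each $P$ there are finitely many critical values. Their graph is semialgebraic, which gives the functions $v_l$. Stratify the set of all critical tuples $(P,K,Q,W)$. Discard the closures of the images of those strata that do not project submersively to $\mathcal P$. Through every critical tuple over a remaining plant there is then an analytic section of critical tuples. Along it $\Phi=v_l(P)$, and the chain rule gives $\nabla v_l=\partial_P\Phi$. ∎

The plant gradient in turn determines the signals.

**Lemma 4:** Let $(Q,W)$ be a certificate for a non-flat $K_0$ at a generic $P_0$, with level $\gamma$ and gradient $\Gamma$. There is an analytic map $\mathcal R$ near $(P_0,\gamma,\Gamma)$ with the following property. Let a pair $(Q',W')$ of the same size satisfy (7) for some stable loop $(P',K')$, with $(P',\gamma',\Gamma')$ near $(P_0,\gamma,\Gamma)$. Then, after passing to an equivalent pair,

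$$
(Q',X',\Lambda')=\mathcal R(P',\gamma',\Gamma').
$$

At the base point, $\mathcal R$ has the value $(Q,X,\Lambda)$.

*Proof:* Let $a,b$ be left inverses of $\Lambda_1,X_1$, and put $J=bX_1'$. The matrix $M=a(\Lambda_1'X_1'^T)b^T=a\Lambda_1'J^T$ is near $I$, so $J$ is invertible. The matrices

$$
\Lambda'J^T=(\Lambda'X_1'^T)b^T,\qquad (X'J^{-1})^T=M^{-1}a(\Lambda_1'X'^T)
$$

are analytic functions of $\Gamma'$.

Now use (5), (7), $E-F=I$ and $E+F=Q$. They show that $V'J^{-1}$, $V'Q'J^{-1}$ and $W'J^T$ are analytic functions of $(P',\gamma',\Gamma')$. Since $V'J^{-1}$ is near the injective matrix $V$, the same holds for $\hat Q=JQ'J^{-1}$.

The matrix $H=JJ^T$ solves the linear system

$$
\hat QH\hat Q^T=H,\qquad (W'J^{-1})H=W'J^T .
$$

At the base point, a solution of the homogeneous system commutes with $Q$ and satisfies $WH=0$. It is zero because the pair is reduced. Hence $H$ is also an analytic function of the data, equal to $I$ at the base point. Passing to an equivalent pair makes $J=H^{1/2}$. ∎

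By Lemma 3, two certificates of the same controller have the same $\Gamma$. They then have the same size $R=\operatorname{rank}\Lambda_1X_1^T$, and they are equivalent by Lemma 4. The multiplier is therefore unique.

## V. MULTIPLICITY AT THE PEAKS

### A. Splitting a multiple frequency

**Lemma 5:** Let $\mathcal K$ be static or fixed-order. Suppose the certificate of a non-flat $K$ at a generic $P_0$ has a multiple eigenvalue. Then there is a continuous family $(P_t,Q_t,W_t)$ through $(P_0,Q,W)$ such that $(K,Q_t,W_t)$ is critical for $\Phi(P_t,\cdot)$, with constant value. For small $t\ne0$, $Q_t$ has more distinct eigenvalues than $Q$.

*Proof:* We first move $Q$ without disturbing (6). Let $\mathcal E\subset\mathbb C^R$ be an eigenspace of dimension at least two. Put

$$
\mathcal X_0=\operatorname{range}V_K^T,\qquad \mathcal Y_0=\operatorname{range}Q\tilde V_K^T,\qquad \mathcal N=(\mathcal X_0+\mathcal Y_0)^\perp .
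$$

We use the same symbols for the complexifications. We claim that orthogonal projection onto $\mathcal N$ is injective on $\mathcal E$. For static structures $\mathcal N=\mathbb R^R$, and this is clear.

For fixed order, criticality means $\Lambda_KX_K^T=0$. So $\mathcal X=\operatorname{range}X_K^T$ and $\mathcal Y=\operatorname{range}\Lambda_K^T$ are orthogonal. By (6),

$$
\mathcal X_0+Q^T\mathcal X_0\subset\mathcal X,\qquad \mathcal Y_0+Q^T\mathcal Y_0\subset\mathcal Y .
$$

Suppose an eigenvector lies in $\mathcal X_0+\mathcal Y_0$. Since $\mathcal X\cap\mathcal Y=0$, its two components satisfy the eigenvalue equation separately. So some eigenvector $e$, which we may take real if its eigenvalue is real, is annihilated by $\Lambda_K$ or by $X_K$. Restrict the pair to $\operatorname{span}(\operatorname{Re}e,\operatorname{Im}e)$ and normalize it. This gives a certificate with simple spectrum, contrary to uniqueness. The claim follows.

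Next we find a real skew matrix $\Omega$, vanishing on $\mathcal N^\perp$, whose compression to $\mathcal E$ is not scalar. Suppose there is none. Then the projection $e_{\mathcal N}$ of each $e\in\mathcal E$ satisfies $\operatorname{Im}(e_{\mathcal N}e_{\mathcal N}^H)=\|e\|^2J$, with one fixed matrix $J$.

- If $J\ne0$, all $e_{\mathcal N}$ lie in the complexification of the plane $\operatorname{range}J$, and by the claim they fill it. One of them is then real and nonzero, which gives $J=0$.
- If $J=0$, every $e_{\mathcal N}$ is a multiple of a real vector. This is impossible in a complex space of dimension at least two.

Put $Q_t=e^{t\Omega}Q$. By first-order perturbation theory, the multiple eigenvalue splits. Also $V_KQ_t=V_KQ$ and $\tilde V_KQ_t^T=\tilde V_KQ^T$. Thus (6) and criticality in $K$ remain valid, with all the signals in (6) unchanged.

We now adapt the plant, keeping $V$, $Z$ and $\gamma$ fixed and requiring (7). The two equations (5) must give the same value for $\Lambda^TPX$. Add the corresponding identity for $\Lambda_K^TKX_K$, and use $ELF-FLE=\frac12(LQ-QL)$. With $\Sigma=LQ_t$, this compatibility condition becomes

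$$
\tfrac12(\Sigma-Q_t\Sigma Q_t^T)=\gamma^2W^TW-Z^TZ. \tag{10}
$$

Regard (10) as an equation between symmetric matrices, for the unknowns $\Sigma=\Sigma^T$ and $W$. Its derivative at $t=0$ is onto. Indeed, a symmetric $H$ orthogonal to its range commutes with $Q$ and satisfies $WH=0$, so $H=0$. The implicit function theorem gives solutions $\Sigma_t,W_t$, and taking traces shows that $\|W_t\|=1$. Since $V$ is injective, we can choose $\tilde V_t\to\tilde V$ with

$$
\tilde V_t^TV+\tilde V_K^TV_K=\Sigma_tQ_t^T .
$$

It remains to solve (5) for $P_t$. The matrices $X_1,\Lambda_1$ remain injective for small $t$. So the last block rows of the two equations can be met by correcting $[C_2\ D_{21}]$ and $[B_2;D_{12}]$. What is left is a system $\Delta X_1=a$, $\Lambda_1^T\Delta=b$ for the correction of $[A\ B_1;C_1\ D_{11}]$. By (10), $\Lambda_1^Ta=bX_1$. A solution is

$$
\Delta=aX_1^++(\Lambda_1^T)^+b\,(I-X_1X_1^+).
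$$

All corrections tend to zero with $t$. ∎

We can now finish the proof of assertion 2). If its rank statement failed, there would be an open set of generic plants with a continuous selection of non-flat critical points and certificates, each having a multiple eigenvalue. We may take the size and the number of distinct eigenvalues to be constant.

Apply Lemma 5 at one of these plants. By continuity and Lemma 3, the selected certificate over $P_t$ has the same value and gradient as $(Q_t,W_t)$. By Lemma 4 the two pairs are equivalent. This is impossible, because their numbers of distinct eigenvalues differ.

### B. Strict complementarity

Let $\mathcal L$ be the semialgebraic set of couples $(P,K)$ with $P$ generic and $K$ a non-flat local minimizer. Select semialgebraically a certificate for each couple, and a radius $r>0$ within which $K$ is a minimizer. Stratify $\mathcal L$ so that, on each stratum, these selections are analytic, and $R$ and the number of zeros of $\det\Pi$ are constant. Discard the closures of the images of strata that do not project submersively to $\mathcal P$.

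We call $K_0$ *typical* for $P_0$ if the stratum of $(P_0,K_0)$ is open in $\mathcal L$. The open strata have dense union. By Hardt's theorem, typical points are therefore dense in $\mathcal M$ for generic $P_0$. Near a typical point, $\mathcal M$ is an analytic manifold and $\mathcal L$ has an analytic section $K(P)$ through that point.

**Lemma 6:** At a typical minimizer, $\widetilde\Pi\succ0$ everywhere.

*Proof:* We construct a plant perturbation that preserves the certificate and lowers the response wherever $\widetilde\Pi$ is singular.

There are finitely many $\theta_*$ at which $\widetilde\Pi\succeq0$ is singular. For $c\in\ker\widetilde\Pi(\theta_*)$, the principal part $w_c=\ell c/(\theta-\theta_*)$ belongs to $\mathcal W$. Put

$$
\chi_c=\operatorname{Res}Gw_c,\qquad \lambda_c=\operatorname{Res}\tilde GTw_c .
$$

Let $c$ run through bases of these kernels. The $w_c$ are linearly independent modulo the simple poles at the $\theta_i$ with residues in $\operatorname{range}\mathsf p_i$. By (9), the $\chi_c$ are independent modulo $\operatorname{range}X_1$, and the $\lambda_c$ are independent modulo $\operatorname{range}\Lambda_1$. Hence there is a matrix $\Delta$ with

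$$
\Delta X_1=0,\qquad \Lambda_1^T\Delta=0,\qquad \operatorname{Re}\lambda_c^H\Delta\chi_c<0 \tag{11}
$$

for every nonzero $c$ in each kernel. The conditions (11) are convex and invariant under conjugation, so we may take $\Delta$ real.

Obtain $P_t$ by adding $t\Delta$ to $[A\ B_1;C_1\ D_{11}]$, and put $K_t=K(P_t)$. By (11), equations (5)–(7) are unaffected by this change of plant. So $(K_0,Q,W)$ is critical for $\Phi(P_t,\cdot)$, with unchanged signals and value. By Lemmas 3 and 4, $(Q,W)$ is then also a certificate for $(P_t,K_t)$, with the same $X$, $\Lambda$ and $\gamma$. Using (11) again, we see that (3) holds at level $\gamma$ for every loop $(P_\rho,K_t)$ with $\rho,t$ small.

Let $\widetilde\Pi(\rho,t,\theta)$ be the deflated function of this loop. The polar coefficients of $G\ell c$ and $\tilde GT\ell c$ lie in the ranges of $X_1$ and $\Lambda_1$. Their constant coefficients are $\chi_c$ and $\lambda_c$. Therefore

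$$
c^H\partial_\rho\widetilde\Pi(0,0,\theta_*)c=-2\operatorname{Re}\lambda_c^H\Delta\chi_c>0 .
$$

By compactness there is $\kappa$ such that $\partial_\rho\widetilde\Pi+\kappa\widetilde\Pi\succ0$ for all $\theta$ and all small $\rho,t$. So $e^{\kappa\rho}\widetilde\Pi$ is strictly increasing in $\rho$. Since $\widetilde\Pi(t,t,\cdot)\succeq0$, we obtain $\widetilde\Pi(0,t,\cdot)\succ0$ for small $t<0$.

For such $t$, the loop $(P_0,K_t)$ has norm $\gamma$, and its $\det\Pi$ has exactly $2R$ zeros. Since $K_t$ is close to $K_0$ and has the same cost, it is a non-flat local minimizer for $P_0$. It lies in the same stratum, because that stratum is open in $\mathcal L$. Hence $\det\Pi$ has exactly $2R$ zeros at $K_0$ as well. ∎

This proves assertion 3).

## VI. QUADRATIC GROWTH

Fix a typical $K_0$ for $P_0$, with certificate $(Q,W)$ and level $\gamma$. By Lemma 6 and the continuity of $\widetilde\Pi$,

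$$
K\text{ is near }K_0\text{ and satisfies (3) at level }\gamma\quad\Longrightarrow\quad K\in\mathcal M. \tag{12}
$$

### A. Growth in terms of the signals

Let $\Psi(K)=(X,\Lambda,\partial_Q\Phi)$, evaluated at $(P_0,K,Q,W)$.

**Lemma 7:** For $K$ near $K_0$,
$$
\|\Psi(K)-\Psi(K_0)\|^2\le C\big(f(P_0,K)-f(P_0,K_0)\big).
$$

*Proof:* Put $v(P)=f(P,K(P))$. This function is analytic, with $\nabla v(P_0)=\Gamma$. Since the radius $r$ is continuous, $f(P,K)\ge v(P)$ for all $(P,K)$ near $(P_0,K_0)$.

Let $\epsilon=f(P_0,K)-v(P_0)$, and let $P'$ minimize

$$
f(P,K)-v(P)+\|P-P_0\|^2
$$

over a fixed small closed ball around $P_0$. Then $\|P'-P_0\|\le\sqrt\epsilon$, so $P'$ is interior. Consequently

$$
\Gamma'=\nabla v(P')-2(P'-P_0)=\Gamma+O(\sqrt\epsilon)
$$

is a Clarke subgradient of $f(\cdot,K)$ at $P'$. It is therefore the plant gradient of a reduced maximal pair $(Q',W')$, of some size $R'$ and level $\gamma'=\gamma+O(\sqrt\epsilon)$.

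By Hurwitz's theorem, $\det\Pi$ has at most $2R$ zeros on the circle for nearby loops, so $R'\le R$. Lower semicontinuity of rank gives $R'\ge R$. By Lemma 4 we may assume that

$$
(Q',X',\Lambda')=(Q,X,\Lambda)+O(\sqrt\epsilon).
$$

Moreover $\partial_Q\Phi=0$ at the maximal pair. Replacing $(P',Q',W')$ by $(P_0,Q,W)$, with $K$ fixed, changes all these quantities by $O(\sqrt\epsilon)$. ∎

By Lemma 3, $f$ is locally constant on $\mathcal M$. By Lemma 7, so is $\Psi$. To prove assertion 4), it now suffices to show that

$$
\ker\Psi'(K_0)\subset T_{K_0}\mathcal M. \tag{13}
$$

Indeed, $\Psi'$ is then uniformly injective on nearby normal spaces of $\mathcal M$, which gives $\|\Psi(K)-\Psi(K_0)\|\ge c\operatorname{dist}(K,\mathcal M)$.

### B. Affine structures

For an eigenvector $e$ of $Q$ at frequency $\theta$, put $w=We$, $y=Ne$ and $\eta=\tilde Ue$. Adding $S$ to the controller's transfer function changes $T$ by

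$$
G_{12}\big(S+S(I-G_{22}S)^{-1}G_{22}S\big)G_{21}.
$$

Here the $G_{ab}$ are the usual closed-loop transfer functions, with $G_{21}w=y$ and $G_{12}^HTw=\eta$. Suppose that $S$ is analytic and small near the peaks, and that

$$
S(\theta)y=0,\qquad \eta^HS(\theta)=0\qquad\text{for every eigenvector }e. \tag{14}
$$

Then $Tw$ and $T^HTw$ are unchanged at $\theta$, while $w^H\Pi'(\theta)w$ changes by exactly $-2\operatorname{Re}\eta^HS'(\theta)y$.

Let $H$ be the variation of the controller's transfer function along a direction in $\ker\Psi'(K_0)$. By (5), the matrices $U,N,\tilde U,\tilde N$ do not vary to first order, so $H$ satisfies (14). By (4), also $\operatorname{Re}\eta^HH'(\theta)y=0$.

For an affine structure, the increments $S=tH$ stay in $\mathcal K$. They preserve (3), so by (12) they stay in $\mathcal M$. This proves (13).

### C. Fixed-order controllers

Here straight lines leave the structure, and we need curves. We first apply a constant loop shift $y\to y+D_0u$ and a real Möbius change of the frequency variable. Since $K_0$ is minimal, they can be chosen so that it becomes a proper function $K(\lambda)$ of degree $k$, and so that the peaks become finite points $\lambda_i$ which are not poles.

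These changes act on controllers of degree $k$ by local diffeomorphisms, and linearly on the signals. The discussion of (14) therefore still applies. Since $Q$ has simple spectrum, there is one couple $y_i,\eta_i$ for each $\lambda_i$, and we choose these data closed under conjugation. Criticality says that

$$
\sum_i\eta_i^HH(\lambda_i)y_i=0 \tag{15}
$$

for every tangent vector $H$ to the manifold of transfer functions of degree $k$.

**Lemma 8:** A tangent vector $H$ satisfying (14) is a sum of velocities of analytic curves $K+S_t$ of degree $k$, where $S_t$ satisfies (14) and $\eta_i^HS_t'(\lambda_i)y_i=0$.

*Proof:* Take coprime polynomial fractions $K=D_L^{-1}N_L=N_RD_R^{-1}$. Let $D_L$ be row reduced, with row degrees $\mu_a$, and let $D_R$ be column reduced, with column degrees $\nu_b$ [16]. The tangent vectors are

$$
[C_K(\lambda I-A_K)^{-1}\ \ I]\ \delta K\ [(\lambda I-A_K)^{-1}B_K;I].
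$$

The $k+m_2$ columns of $D_L[C_K(\lambda I-A_K)^{-1}\ \ I]$ form a basis of the polynomial vectors whose $a$th entry has degree at most $\mu_a$. The dual statement holds on the right. The tangent vectors are thus exactly

$$
H=D_L^{-1}MD_R^{-1},\qquad M\text{ polynomial},\quad \deg M_{ab}\le\mu_a+\nu_b. \tag{16}
$$

Put $g_i=D_R(\lambda_i)^{-1}y_i$ and $h_i^H=\eta_i^HD_L(\lambda_i)^{-1}$. Our hypothesis becomes $M(\lambda_i)g_i=0$ and $h_i^HM(\lambda_i)=0$.

*Step 1: $h_i^HM'(\lambda_i)g_i=0$.* Let $\Theta(\lambda)=\sum_ig_ih_i^H/(\lambda-\lambda_i)$. Applying (15) to the monomials in (16) gives $\Theta_{ba}=O(\lambda^{-\mu_a-\nu_b-2})$ at infinity.

The matrix $M\Theta$ is polynomial, and its $(a,a')$ entry is $O(\lambda^{\mu_a-\mu_{a'}-2})$. This entry vanishes unless $\mu_a>\mu_{a'}$, so $M\Theta$ is nilpotent. On the other hand,

$$
h_i^H(M\Theta)(\lambda_i)=\big(h_i^HM'(\lambda_i)g_i\big)h_i^H .
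$$

The scalar on the right must therefore vanish.

*Step 2: reduction to rank one.* The real polynomial vectors $\mathsf a$ with $h_i^H\mathsf a(\lambda_i)=0$ for all $i$ form a module of full rank. Column reduction [16] gives a basis matrix $\mathsf A$ and integers $\alpha_a$ such that $\operatorname{diag}(\lambda^{-\mu})\,\mathsf A\operatorname{diag}(\lambda^{-\alpha})$ is biproper. Choose $\mathsf B$ and $\beta_b$ in the same way for the conditions $\mathsf b(\lambda_i)^Tg_i=0$ and the degrees $\nu_b$.

The first module contains the columns of $\prod_i(\lambda-\lambda_i)I$. Hence $\mathsf A^{-1}$ has at most simple poles, located at the $\lambda_i$. The range of $\mathsf A(\lambda_i)$ is $\ker h_i^H$, so the rows of the residue are multiples of $h_i^H$. Likewise, the columns of the residue of $\mathsf B^{-T}$ are multiples of $g_i$.

By the hypothesis and Step 1, $\mathsf C=\mathsf A^{-1}M\mathsf B^{-T}$ is therefore polynomial. The degree bounds (16) are equivalent to $\deg\mathsf C_{ab}\le-\alpha_a-\beta_b$. So $M$ is the sum of the terms $\mathsf A_{\cdot a}\mathsf C_{ab}\mathsf B_{\cdot b}^T$. Each has rank at most one, and satisfies (16) and all three interpolation conditions.

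*Step 3: integration.* We may now assume that $H$ has rank one. Let $\chi=\det(\lambda I-A_K)$, and let $\dot\chi$ be its derivative along a variation $\delta K$ that produces $H$. Put

$$
S_t=\frac{t\chi}{\chi+t\dot\chi}\,H .
$$

This curve has velocity $H$ and inherits the interpolation conditions.

Let $m$ be any minor of $K(\lambda)$, and $\dot m$ its derivative along $H$. Minors are affine in rank-one directions, so the corresponding minor of $K+S_t$ is

$$
m+\frac{t\chi}{\chi+t\dot\chi}\,\dot m=\frac{\chi m+t(\dot\chi m+\chi\dot m)}{\chi+t\dot\chi}.
$$

The product $\chi m$ is a polynomial for every realization, so the numerator is a polynomial. All minors of $K+S_t$ thus have a common denominator of degree $k$. Its McMillan degree is at most $k$, and equals $k$ for small $t$. ∎

The curves of Lemma 8 lift to analytic curves of minimal realizations. They preserve (3), so they lie in $\mathcal M$ by (12). The similarity orbit of $K_0$ also lies in $\mathcal M$. This proves (13) and completes the proof of Theorem 1.

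### D. Consequences for descent methods

**Corollary 1:** In Theorem 1, let $\mathcal K$ be fixed-order, or static and affine, and let $K_0$ be typical.

1) Near $K_0$, $f=\max(f_1,\dots,f_q)$ with $f_i$ analytic and $q\le d+1$. The gradients $\nabla f_i(K_0)$ are affinely independent, and their multipliers are positive.

2) On a slice through $K_0$ complementary to $\mathcal M$, Newton's method for the optimality system converges locally quadratically.

3) Fix $\sigma>0$. Let $h$ solve the quadratic program of [1, Sec. VI-G],
$$
\vartheta(K)=\min_h\max_i\big\{f_i(K)-f(K)+\langle\nabla f_i(K),h\rangle\big\}+\tfrac\sigma2\|h\|^2 .
$$
Take steps along $h$ by Armijo backtracking on $f$, with predicted slope $\vartheta$. From any point close enough to $K_0$, the iterates converge R-linearly to a local minimizer.

*Proof:* Let $f_i$ be the local maximum of $\frac12\bar\sigma(T)^2$ near the $i$th peak in $[0,\pi]$. It is analytic because the peak is simple and has nonzero curvature. The multiplier is positive and unique, which implies affine independence. This proves 1).

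Consider the optimality system

$$
\sum\tau_i\nabla f_i=0,\qquad f_i=\nu,\qquad \sum\tau_i=1 .
$$

By quadratic growth, the Hessian of $f$ on the manifold $f_1=\dots=f_q$ has kernel $T_{K_0}\mathcal M$. The Jacobian of the system is therefore invertible on a complementary slice, which proves 2).

The solutions of the full system contain a manifold over $\mathcal M$, whose tangent space is the whole kernel of the Jacobian. Hence the residual bounds the distance to that manifold, up to a constant.

Near $K_0$, the multipliers $\tau_i$ of the quadratic program are close to those at $K_0$, and so are positive. All its constraints are then active, and $\sum\tau_i\nabla f_i=-\sigma h$. The residual is $O(\|h\|)$, so $\operatorname{dist}(K,\mathcal M)=O(\|h\|)$. Expanding $\sum\tau_if_i$ between $K$ and the nearest point of $\mathcal M$ gives

$$
f(K)-f(K_0)\le f(K)-\sum\tau_if_i(K)+C\|h\|^2\le C'|\vartheta(K)|,
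$$

because $|\vartheta|=f-\sum\tau_if_i+\frac\sigma2\|h\|^2$.

For $0<t\le1$ we have $f(K+th)\le f(K)+t\vartheta-\frac{t\sigma}2\|h\|^2+Ct^2\|h\|^2$. The Armijo steps are thus bounded below, and each decreases $f$ by a fixed multiple of $|\vartheta|$ or more. So $f-f(K_0)$ decreases geometrically, and $\|h\|^2=O(f-f(K_0))$. The steps are dominated by a geometric series with small sum. The iterates therefore stay near $K_0$ and converge R-linearly to a point of $\mathcal M$. ∎

## VII. COUNTEREXAMPLES

### A. Decentralized PID control

We prove Theorem 2. Put

$$
r=\frac s{s^2+s+1},\qquad g=-\frac1{s+1},\qquad J=\frac1{\sqrt3}\begin{bmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{bmatrix}.
$$

The nominal plant $P_0$ is

$$
z=(rJ-I)w+u,\qquad y=w+gu .
$$

It has a stable realization of every order $n\ge7$. For diagonal $K$, let $D=K(I-gK)^{-1}-I$, which is diagonal. The nominal closed loop is $T=rJ+D$. The controller $K_0=(1+1/s)I$ is stabilizing and gives $D=0$. The function $|r(j\omega)|$ has a unique, nondegenerate maximum on $[0,\infty]$, where $r(j)=1$.

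For a plant $P$ near $P_0$, with transfer blocks $P_{ab}$,

$$
T=P_{11}+P_{12}(I+D)\big(I-(P_{22}-gI)(I+D)\big)^{-1}P_{21}. \tag{17}
$$

Solving (17) for $D$ shows that $\|T\|_\infty\le2$ implies $\bar\sigma(D(j\omega))\le7$. We first minimize $\bar\sigma(T)^2$ at a fixed $\omega$ near $1$, over complex diagonal $D$ in this ball. Call the minimum $\varphi(\omega)$.

*The problem at one frequency.* The matrix $J^TJ$ is a projector of rank two with diagonal entries $2/3$, and $J$ has zero diagonal. At $P_0$ this gives

$$
\bar\sigma(rJ+D)^2\ge\tfrac12\|(rJ+D)J^TJ\|^2=|r|^2+\tfrac13\|D\|^2. \tag{18}
$$

Let $v=(1,e^{2\pi j/3},e^{4\pi j/3})^T/\sqrt3$, so that $Jv=jv$. The numbers $\delta_0=\frac13\operatorname{Tr}D$, $\delta_1=v^HD\bar v$ and $\delta_2=v^TDv$ are complex coordinates for $D$. At $\omega=1$, the first variation of $T^HT$ on its leading eigenspace, in the basis $v,\bar v$, is

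$$
\begin{bmatrix}2\operatorname{Im}\delta_0&-j(\delta_1+\bar\delta_2)\\ j(\bar\delta_1+\delta_2)&-2\operatorname{Im}\delta_0\end{bmatrix}. \tag{19}
$$

This ranges over all traceless Hermitian matrices. Hence the points $(\omega,D)$ near $(1,0)$ at which the leading singular value of (17) is double form an analytic manifold $\mathcal S_P$ of codimension three. It projects submersively to $\omega$.

By (18), the minimizers tend to $0$ as $(P,\omega)\to(P_0,1)$. They lie on $\mathcal S_P$ for $(P,\omega)$ close enough. Otherwise $\bar\sigma$ would be smooth with zero gradient along a sequence of minimizers. In the limit, the quadratic forms (19) would all vanish at one unit vector, which is impossible.

By (18) again, the nominal minimum on the fibre of $\mathcal S_{P_0}$ is nondegenerate. So the minimizer is unique and analytic in $(P,\omega)$. Since $\varphi=|r|^2$ at $P_0$, the function $\varphi$ has a nondegenerate maximum $\omega_*$ near $1$. Let $D_*$ be the minimizer there. Then $(\omega_*,D_*)$ is a critical point of $\bar\sigma(T)^2$ on $\mathcal S_P$.

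*Realization by a PID controller.* We impose nine real equations on the nine gains. Six say that $D(j\omega_*)=D_*$. Three say that the curve $\omega\mapsto(\omega,D(j\omega))$ is tangent to $\mathcal S_P$ at $\omega_*$. At $P_0$ they are solved by $K_0$.

At $K_0$, the first variation of each diagonal entry of $D$ is

$$
\frac{s\,\psi(s)}{(1+\tau s)(s+1)^2},
$$

where $\psi$ is an arbitrary real polynomial of degree at most two. Its value at $s=j$ is an arbitrary complex number, and vanishes exactly when $\psi=c(s^2+1)$. In that case its $\omega$-derivative is $\alpha c$, with $\alpha=-1/(1+j\tau)$.

Let $C$ be a real diagonal matrix. Its coordinates are $(c_0,c_1,\bar c_1)$, with $c_0$ real. At $D=\alpha C$, the first row of (19) is

$$
(2c_0\operatorname{Im}\alpha,\ -2jc_1\operatorname{Re}\alpha).
$$

Both $\operatorname{Re}\alpha$ and $\operatorname{Im}\alpha$ are nonzero, so this row vanishes only for $C=0$. The nine equations thus have an invertible Jacobian, and a locally unique solution $K(P)$. It is stabilizing by continuity.

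*Optimality.* Put $\gamma^2=\varphi(\omega_*)$. For $K(P)$, tangency and criticality show that both leading singular values equal $\gamma+O((\omega-\omega_*)^2)$. So (3) holds at $\pm\omega_*$ with projectors of rank two. The deflated function is positive definite at $(P_0,K_0)$, and hence at $(P,K(P))$. Therefore $K(P)$ achieves the norm $\gamma$.

Every stabilizing diagonal controller with norm at most $2$ has $\bar\sigma(T(j\omega_*))\ge\gamma$, with equality only if $D(j\omega_*)=D_*$. So $K(P)$ is globally optimal, and every optimal controller has a double peak at $\omega_*$.

At a double peak, the compression of $\Pi'$ to $\ker\Pi$ vanishes, which is the tangency condition. Any optimal PID controller therefore solves the nine equations. Hence $K(P)$ is a strict local minimizer. ∎

### B. Flat minimizers when $n=d$

Take $m_1=p_1=m_2=1$ and $p_2=n$, and allow all static gains, so that $d=n$. Consider the plant

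$$
z=\zeta^{-n}w+u,\qquad y=(\zeta^{1-n};\dots;\zeta^{-1};1)w .
$$

For nearby plants and small $K$, we have $T=a(\zeta)/b(\zeta)$ with $b$ monic of degree $n$. At the nominal plant, $b=\zeta^n$ and $a=1+\sum_{l=1}^nK_l\zeta^l$.

The $n+1$ equations $a(\zeta)=\gamma\zeta^nb(1/\zeta)$ have an invertible Jacobian in $(K,\gamma)$ at $(0,1)$. Every nearby plant therefore has a gain with $|T|\equiv\gamma$.

At that gain, the derivative of $\frac12|T(\theta)|^2$ in a unit direction $h$ is uniformly close to $\sum_lh_l\cos l\theta$. This trigonometric polynomial has mean zero, so its maximum is bounded below by a positive constant. The flat gain is thus a strict local minimizer, and (H) fails at a minimizer for an open set of plants.

## VIII. CONCLUSION

Under the order conditions of Theorem 1, generic plants satisfy hypothesis (H). Their isolated static and fixed-order minimizers have simple peaks. For affine static and fixed-order structures, these minimizers also satisfy the nondegeneracy conditions behind linear and quadratic convergence. Decentralized PID synthesis behaves differently, and an algorithm for it must allow for multiple singular values at the solution.

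Two restrictions remain. Genericity refers to all eight blocks of the plant, so subclasses defined by conditions such as $D_{21}=0$ are not covered. The bound (2) for dynamic controllers is used only in Lemmas 1 and 2, and we do not claim that it is sharp.
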